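# A Nearly Tight Trade-off between Stability and Projection Dimension for Smoothed Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection generator maps a quadratic program (QP) with $N$ variables to an $N\times K$ matrix, over whose range a solver then optimizes. One column would suffice if the generator could be arbitrarily irregular. We show that further columns make it stable, and we nearly determine by how much.

Consider normalized convex QPs with $M$ constraints and primal–dual solutions of norm at most $R$. The quadratic term and the constraint matrix are otherwise arbitrary, while the cost vector and the right-hand side carry noise of scale $\sigma$ with a log-Lipschitz density. For every $k\ge1$, we construct a generator with $O(k\log^2(k+1))$ columns and Lipschitz constant $\mathrm{poly}(k,N,M,R,1/\sigma)\,\delta^{-1/k}$. Outside an event of probability $\delta$, the exact optimal solution is a combination of its columns with coefficients in the unit ball.

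Conversely, on a noisy box-constrained linear program, this guarantee requires Lipschitz constant $\Omega(\delta^{-1/K})$ with $K<N$ columns. Direct prediction of the solution requires $\Omega(1/\delta)$. A permutation-equivariant generator without random node features requires $\Omega(\delta^{-1/4})$, however many columns it has. These results concern the regularity of generators and do not bound network size or evaluation time.

## 1 Introduction

Many applications in control, finance and machine learning solve a long stream of related QPs. Projection methods shrink each problem by restricting its variables to a low-dimensional subspace, which may be random [2] or learned from past instances [3, 5].

Iwata and Futami [1] let a graph neural network generate a separate subspace for each QP. In their experiments, quality generally improves with the number $K$ of columns. The method is also more reliable than training the same architecture to output the solution directly. Their theory bounds the generalization gap, and that bound increases with $K$, so it does not explain either observation. Indeed, a generator that sees the instance could output the optimal solution as its only column. What are the other columns for?

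We answer this question in terms of stability. The solution of a QP can jump under an arbitrarily small change of the data. A Lipschitz predictor must therefore be wrong near every jump. A subspace, however, can contain the solutions on both sides of a jump and leave the choice to the solver. The Lipschitz constant is a natural resource here, since it governs robustness to input errors and enters norm-based generalization bounds [21].

It is not evident that this idea extends beyond an isolated jump. A QP can have exponentially many active sets, and it can be ill-conditioned in different directions at different scales. All these directions must be assembled into a few columns that vary slowly with all of the data. We prove that this can be done for normalized convex QPs with bounded primal–dual solutions, once the cost vector and the right-hand side are randomly perturbed. No strong convexity is needed, and the constraint matrix may be arbitrarily ill-conditioned.

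In this setting, with combination coefficients restricted to the unit ball, the contributions are as follows.

1) We construct a generator with $O(k\log^2(k+1))$ columns that is exact with failure probability $\delta$. Its Lipschitz constant is $\delta^{-1/k}$ times a polynomial whose degree does not depend on $k$.
2) For a randomly shifted Lipschitz family of QPs with $d$ parameters, we obtain accuracy $\varepsilon$ on all members simultaneously. This uses $\tilde O(d\log(1/\varepsilon))$ columns and a polynomial Lipschitz constant independent of $\varepsilon$.
3) We prove that the number of columns in 1) is optimal up to the factor $O(\log^2(k+1))$. Choosing the best of several direct predictors needs exponentially many more outputs for the same exponent.
4) We prove that permutation equivariance, which is built into the model of [1], can cap the benefit of extra columns. Random node features remove the cap.

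Table 1 summarizes the trade-off.

| Model | Lipschitz constant for failure probability $\delta$ |
|---|---|
| Direct prediction | $\Omega(\delta^{-1})$ |
| Best of $K<2^N$ direct predictors | $\Omega(\delta^{-1/(\lfloor\log_2K\rfloor+1)})$ |
| Equivariant generator, any $K$ | $\Omega(\delta^{-1/4})$ |
| Any generator with $K<N$ columns | $\Omega(\delta^{-1/K})$ |
| Our generator, $384\le K<N$ | $\mathrm{poly}(N,M,R,1/\sigma)\,\delta^{-O(\log^2K/K)}$ |

*Table 1. The lower bounds hold on one explicit distribution. The upper bound holds on every distribution satisfying Assumption 4.1.*

## 2 Related work

Generalization bounds for learned projections are known for linear programs [3, 4] and for QPs [1, 5]. They compare empirical and expected performance, and they leave open how well the best generator performs. Exact recovery has been studied for linear programs with a fixed feasible region and a shared subspace [6, 7]. There the required dimension is that of the span of all differences between reachable optimizers.

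Graph neural networks can approximate solutions of convex QPs with high probability [8], but that result gives no Lipschitz bound. Symmetry is a known obstacle for such networks on mixed-integer programs, and random features are a known remedy [9]. Trade-offs between accuracy and stability have been studied for networks that solve inverse problems [10] and for graph algorithms [11]. In those works the output is a single solution.

Our noise model comes from smoothed analysis [12], with log-Lipschitz densities as in [16]. Condition numbers of perturbed linear programs are analyzed in [13]. In discrete optimization, near-ties are known to be rare, and many simultaneous near-ties much rarer [14, 15]. Lemma A.3 is a counterpart for convex QPs, and its change of variables rests on the monotonicity argument of Minty [17].

Two further ingredients have precedents. The envelopes in Eq. (3) are an analogue, in the space of problem data, of the max central path of Allamigeon et al. [18]. The schedule of thresholds uses the intervals of a binary indexed tree [19].

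## 3 Proposed Generator

### 3.1 Problem Formulation

An instance $\pi=(Q,c,A,b)$ with $N\ge1$ variables and $M\ge1$ constraints is the problem

$$\min_{x\in\mathbb R^N}\ \tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad Ax\le b. \tag{1}$$

Let $\mathcal X$ be the vector space of all such data, with the Euclidean norm of all entries. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{sv}_i$ is the $i$th largest singular value.

Put $n=N+2M+1$. For $w=(w_x,w_\lambda,w_s,w_t)\in\mathbb R^N\times\mathbb R^M\times\mathbb R^M\times\mathbb R$, define

$$B(\pi)w=(Qw_x+A^\top w_\lambda+w_tc,\ \ Aw_x+w_s-w_tb).$$

Then $\|B(\pi)-B(\pi')\|\le\sqrt2\,\|\pi-\pi'\|$. A *KKT vector* of $\pi$ is a vector $v=(x,\lambda,s,1)$ with

$$B(\pi)v=0,\qquad \lambda\ge0,\quad s\ge0,\quad\lambda^\top s=0.$$

When $Q\succeq0$, the blocks $x$ of the KKT vectors are exactly the optimal solutions.

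Fix $R\ge1$. Let $\mathcal G$ be the set of pairs $(\pi,v)$ such that $0\preceq Q\preceq I$, $\|A\|\le1$, and $v$ is a KKT vector of $\pi$ with $\|v\|\le R$. Let $\Pi$ be the set of instances that occur in $\mathcal G$. The bounds on $Q$ and $A$ are normalizations, and linear programs are included.

### 3.2 Stability of Projection Generators

A *generator* is a map $f:\mathcal X\to\mathbb R^{N\times K}$. Given $\pi$, a solver minimizes Eq. (1) over the vectors $x=f(\pi)y$. We call $f$ *$\Lambda$-Lipschitz* if $\|f(\pi)-f(\pi')\|_F\le\Lambda\|\pi-\pi'\|$ for all $\pi,\pi'$. Its error on $\pi\in\Pi$ is

$$e(f,\pi)=\max_{v:\,(\pi,v)\in\mathcal G}\ \min_{\|y\|\le1}\ \|x-f(\pi)y\|. \tag{2}$$

If $e(f,\pi)=0$, the solver returns an exact optimal solution of the original QP.

The solver does not impose the bound on $y$. The bound only fixes the scale of $f$, since multiplying $f$ by a small number would otherwise reduce $\Lambda$ at no cost. It also makes the guarantee robust. If $e(f,\pi)=0$, every matrix within $\varepsilon$ of $f(\pi)$ has a point of its range within $\varepsilon$ of the solution.

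If $f$ has orthonormal columns, as in [1], then $e(Rf,\pi)$ is the distance from a unique solution to the range of $f(\pi)$. Our lower bounds therefore apply to such models. Our upper bound concerns the output before any orthogonalization.

### 3.3 Multiscale Projection Generation

Fix an integer $k\ge1$, a failure probability $\delta\in(0,1)$, and a noise scale $\sigma\in(0,1]$. We use the following parameters, which are not optimized:

$$\tau=\frac{\sigma}{6nR},\qquad C=\frac4{\tau^2},\qquad \beta=5R^2C\,\delta^{-1/(3k)},\qquad Y=3\sqrt n\,R^2,$$

$$J=12k+2,\qquad h=\lfloor\log_2J\rfloor+1,\qquad K=24kh^2,\qquad \ell=24(J+1)\sqrt n\,C\beta^2.$$

For $0\le j\le J$, define the scale $\rho_j=\beta^{-j}$ and the threshold $\theta_j=2C\beta^{\nu(j)/h}$. Here $\nu(j)$ is the number of ones in the binary expansion of $j$. Every threshold is at most $\Theta=2C\beta$.

**Ellipsoids.** For $\pi\in\mathcal X$ and $\rho>0$, define envelopes of the multipliers and slacks of nearby instances:

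$$\bar\lambda_i=\sup_{(\pi',v')\in\mathcal G}\frac{\lambda_i'}{1+\|\pi-\pi'\|/\rho},\qquad \bar s_i=\sup_{(\pi',v')\in\mathcal G}\frac{s_i'}{1+\|\pi-\pi'\|/\rho}. \tag{3}$$

They define a positive definite matrix $H_\rho(\pi)$ and a norm through

$$|w|_{\pi,\rho}^2=w^\top H_\rho(\pi)w=\|B(\pi)w\|^2+\sum_{i=1}^M\bigl(\bar\lambda_i^2w_{s,i}^2+\bar s_i^2w_{\lambda,i}^2\bigr)+\rho^2\|w\|^2. \tag{4}$$

Set $E_j=(H_{\rho_j}^{-1}+C^2I)^{1/2}$ and $D_j=\rho_jE_j$. We will see that the ellipsoid $\{D_j(\pi)z:\|z\|\le4Y\}$ contains $v'$ whenever $(\pi',v')\in\mathcal G$ and $\|\pi-\pi'\|\le\rho_j$.

**Condition measure.** For $(\pi,v)\in\mathcal G$, the Jacobian of the KKT equations is the square matrix $L$ given by

$$L(w_x,w_\lambda,w_s)=\bigl(Qw_x+A^\top w_\lambda,\ \ Aw_x+w_s,\ \ (\lambda_iw_{s,i}+s_iw_{\lambda,i})_{i\le M}\bigr).$$

If $L$ is invertible, then $v$ is determined by $\pi$ (Lemma A.4), and we put

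$$\Delta(\pi)=\prod_i\bigl(1+C^{-2}\,\mathrm{sv}_i(L)^{-2}\bigr)^{1/2}.$$

For all other $\pi\in\Pi$, we put $\Delta(\pi)=\infty$. Unlike a condition number, $\Delta$ accounts for every small singular value. Let $\Pi_0=\{\pi\in\Pi:\Delta(\pi)\le\beta^{6k}\}$.

**Generator.** Let $\mathrm{clip}_t(X)$ be the matrix obtained from $X$ by lowering to $t$ every singular value that exceeds $t$. Let $\Omega\in\mathbb R^{(nJ+1)\times K}$ have independent standard Gaussian entries, drawn once for all instances.

> **Algorithm 1.** Definition of $f_\Omega(\pi)$.
>
> 1. Set $X_0=D_0$.
> 2. For $j=1,\dots,J$, set
> $$T_j=D_{j-1}^{-1}D_j,\qquad X_j=\mathrm{clip}_{\theta_j\rho_j}(X_{j-1}T_j),\qquad Z_j=X_{j-1}T_j-X_j.$$
> 3. On $\Pi_0$, let $r_0=X_JD_J^{-1}v$. For $\pi\in\mathcal X$, define
> $$r(\pi)_i=\inf_{\pi'\in\Pi_0}\{r_0(\pi')_i+5Y\ell\|\pi-\pi'\|\},$$
> or $r=0$ if $\Pi_0$ is empty.
> 4. Form $W=[Z_1,\dots,Z_J,r]\in\mathbb R^{n\times(nJ+1)}$.
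> 5. Output the first $N$ rows of $\alpha W\Omega$, where $\alpha=4Y\beta\sqrt{n(J+1)}$.

The block $Z_j$ collects the directions that are still represented too inaccurately at scale $\rho_j$. Clipping is nonexpansive, so Lipschitz constants add across scales instead of multiplying. The thresholds allow each collected direction to be charged to $\log(\Delta/\rho_J)$, so $W$ has low rank on $\Pi_0$. Multiplication by $\Omega$ then compresses $W$ without having to choose a basis continuously.

## 4 Theoretical Analysis

We draw $\pi$ from a distribution $\mathcal D$ on $\mathcal X$ that satisfies the following assumption.

**Assumption 4.1.** Conditionally on $(Q,A)$, the vector $(c,b)$ has a positive density $p$ on $\mathbb R^{N+M}$, and $\log p$ is $1/\sigma$-Lipschitz.

For example, one may take any distribution of QPs and add independent Laplace noise of scale $\sigma\sqrt{N+M}$ to the entries of $c$ and $b$. Gaussian noise is treated in Appendix C.

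**Theorem 4.2.** *Let $k\ge1$ and $\delta\in(0,1)$. The generator $f_\Omega$ has $K=O(k\log^2(k+1))$ columns. There are a number*

$$\Lambda\le(knR/\sigma)^{O(1)}\,\delta^{-1/k}$$

*and sets $\Pi_\Omega\subseteq\Pi$ with the following property. For every $\mathcal D$ satisfying Assumption 4.1, with probability at least $0.98$ over $\Omega$:*

*i) $f_\Omega$ is $\Lambda$-Lipschitz on all of $\mathcal X$;*

*ii) $\Pr_{\pi\sim\mathcal D}[\pi\in\Pi\setminus\Pi_\Omega]\le\delta$;*

*iii) $e(f_\Omega,\pi')\le2\Lambda\|\pi'-\pi\|$ for all $\pi\in\Pi_\Omega$ and $\pi'\in\Pi$.*

*In particular, the projected QP yields the exact optimal solution of every $\pi\in\Pi_\Omega$. All implied constants are absolute.*

The construction depends on $\mathcal D$ only through $\sigma$. The failure probability can be made small enough to cover a whole family of instances, such as the QPs indexed by the state of a controlled system.

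**Corollary 4.3.** *Let $t\mapsto\bar\pi_t$ be a $G$-Lipschitz map from $([0,1]^d,\|\cdot\|_\infty)$ to $\mathcal X$, where $G\ge1$. Obtain $\pi_t$ by adding the same random vector, with a $1/\sigma$-Lipschitz log-density, to the pair $(c,b)$ of every $\bar\pi_t$. For each $\varepsilon\in(0,1)$, there is a random generator $f$ with $O(k\log^2(k+1))$ columns, where*

$$k=O\bigl(d+d\log(1/\varepsilon)/\log n\bigr),$$

*such that the following holds with probability at least $0.98$. The generator is $(GnR/\sigma)^{O(1)}$-Lipschitz, and if all $\pi_t$ lie in $\Pi$, then $e(f,\pi_t)\le\varepsilon$ for all $t$.*

For the converse, call a generator *equivariant* if relabeling the variables permutes its rows accordingly, and relabeling the constraints has no effect.

**Theorem 4.4.** *Let $N\ge2$, $M=2N$, $R=6\sqrt N$, and $\sigma=1/(11N^{3/2})$. There is a distribution of linear programs that satisfies Assumption 4.1 and $\Pr[\pi\in\Pi]\ge0.98$, with the following property. For every $\Lambda\ge1$, each event below occurs together with $\pi\in\Pi$ with probability at least $\frac12(4\Lambda)^{-q}$.*

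*i) $e(f,\pi)\ge1/2$, for any fixed $\Lambda$-Lipschitz generator with $K<N$ columns. Here $q=K$.*

*ii) All of $g_1(\pi),\dots,g_K(\pi)$ are at distance at least $1/2$ from the optimal solution, for any $K<2^N$ fixed $\Lambda$-Lipschitz maps $g_i:\mathcal X\to\mathbb R^N$. Here $q=\lfloor\log_2K\rfloor+1$.*

*iii) $e(f,\pi)\ge1/2$, for any fixed equivariant $\Lambda$-Lipschitz generator with any number of columns. Here $q=4$.*

Appendix A proves Theorem 4.2 and Corollary 4.3. Appendix B proves Theorem 4.4.

**Implications.** Take $\delta=n^{-k}$ with $k\le N$. Theorem 4.2 then gives one fixed polynomial bound on the Lipschitz constant, while the failure probability is $n^{-\Omega(K/\log^2K)}$. A direct predictor with the same Lipschitz bound can fail with a fixed inverse-polynomial probability.

Optimizing over the span is essential. For a failure probability of order $\Lambda^{-k}$, selection among direct predictors needs at least $2^{k-1}$ of them.

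Theorem 4.4 iii) identifies a cost of equivariance when $Q$ and $A$ have symmetries. Our generator avoids it through $\Omega$, whose rows can be viewed as random features. Each variable receives $J$ rows, each constraint receives $2J$ rows, and the remaining $J+1$ rows are global. The set $\mathcal G$ is invariant under relabeling, and Steps 1–3 commute with it. Hence $f_\Omega$ is equivariant when the features are relabeled together with their nodes.

**Comparison with existing work.** The analysis in [1] concerns the dependence of the optimal value on the projection matrix, for a fixed instance. We study how the projection matrix must depend on the instance, and we do not use the estimates of [1]. The shared subspaces of [6, 7] cannot give a guarantee like Theorem 4.2. In the example of Theorem 4.4, the optimal solution has a density, so a fixed proper subspace contains it with probability zero.

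## 5 Conclusion

For smoothed, normalized convex QPs with bounded primal–dual solutions, extra columns reduce the Lipschitz constant needed for exact recovery. For $K<N$ above an absolute constant, the worst-case exponent of $1/\delta$ lies between $1/K$ and $O(\log^2K/K)$. For direct prediction it is at least one. This gives a provable advantage of generating a subspace and calling a solver, and a reason to give equivariant models random node features.

The upper bound is an existence theorem for the map to be learned. Its polynomial factor is large, and we do not show that the map can be evaluated faster than the QP can be solved. It remains open to realize the trade-off with small networks, to remove the factor $\log^2K$, and to handle quadratic constraints.

## Appendix A Proof of Theorem 4.2 and Corollary 4.3

### A.1 Main argument

We use three lemmas, which are proved in the following subsections.

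**Lemma A.1 (Stability).** *The map $W$ is $(J+5\sqrt nY)\ell$-Lipschitz on $\mathcal X$. For every $\pi\in\Pi_0$ and $(\pi',v')\in\mathcal G$, there is a vector $z$ with*

$$\|z\|\le4Y\sqrt{J+1},\qquad\|v'-W(\pi)z\|\le Y\ell\,\|\pi-\pi'\|.$$

**Lemma A.2 (Rank).** *For every $\pi\in\Pi_0$, $\operatorname{rank}W(\pi)\le20kh^2+1$.*

**Lemma A.3 (Condition measure).** *Under Assumption 4.1, $\mathbb E[\mathbf 1_{\pi\in\Pi}\,\Delta(\pi)^{1/2}]\le2$.*

*Proof of Theorem 4.2.* For $\pi\in\Pi_0$, let the $q$ columns of $U$ be an orthonormal basis of the row space of $W(\pi)$. Let $\Pi_\Omega$ consist of those $\pi\in\Pi_0$ for which $U^\top\Omega$ has a right inverse of norm at most $\beta\sqrt n$.

Fix $\pi\in\Pi_0$. Then $q\le n\le\beta$, and $K-q\ge3k$ by Lemma A.2. The matrix $U^\top\Omega$ is a $q\times K$ standard Gaussian matrix. The distance $d_i$ from its $i$th row to the span of the other rows is distributed as the norm of a standard Gaussian vector in dimension $K-q+1$. Hence

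$$\Pr\bigl[\min_id_i<1/\beta\bigr]\le q\,\beta^{-(K-q+1)}\le\beta^{-3k}.$$

The pseudoinverse has squared Frobenius norm $\sum_id_i^{-2}$. Thus $\pi\in\Pi_\Omega$ with probability at least $1-\beta^{-3k}$.

Lemma A.3 and Markov's inequality give $\Pr[\pi\in\Pi\setminus\Pi_0]\le2\beta^{-3k}$. Therefore

$$\Pr_{\pi,\Omega}[\pi\in\Pi\setminus\Pi_\Omega]\le3\beta^{-3k}\le\delta/100. \tag{5}$$

By Markov's inequality, ii) holds with probability at least $0.99$ over $\Omega$.

Also with probability at least $0.99$, we have $\|\Omega\|_F\le10\sqrt{(nJ+1)K}$. By Lemma A.1, i) then holds with

$$\Lambda=10\sqrt{(nJ+1)K}\;\alpha\,(J+5\sqrt nY)\,\ell.$$

This is at most $(knR/\sigma)^{O(1)}\beta^3$, and $\beta^3=(5R^2C)^3\delta^{-1/k}$.

Finally, suppose that i) holds. Let $\pi\in\Pi_\Omega$ and $(\pi',v')\in\mathcal G$, and take $z$ from Lemma A.1. The vector $y=\alpha^{-1}(U^\top\Omega)^+U^\top z$ has norm at most one. Since $W(\pi)=W(\pi)UU^\top$, it satisfies $\alpha W(\pi)\Omega y=W(\pi)z$. Consequently,

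$$\|x'-f_\Omega(\pi')y\|\le\|x'-f_\Omega(\pi)y\|+\Lambda\|\pi-\pi'\|\le(Y\ell+\Lambda)\|\pi-\pi'\|.$$

As $Y\ell\le\Lambda$, this proves iii). ∎

*Proof of Corollary 4.3.* Let $a$ be an absolute constant with $\Lambda\le(knR/\sigma)^a\delta^{-1/k}$. Put

$$\mu=GnR/\sigma,\qquad k=\bigl\lceil d\,(2a+3+\log_\mu(1/\varepsilon))\bigr\rceil.$$

If $k\ge N$, the constant generator $R\,I_N$ suffices. Otherwise, use $f_\Omega$ with $\delta=\mu^{-k}$, so that $\Lambda\le\mu^{2a+1}$.

Divide $[0,1]^d$ into $\lceil G\Lambda/\varepsilon\rceil^d$ equal cubes. Their number is at most $(\mu^{2a+3}/\varepsilon)^d\le1/\delta$. Every $\pi_t$ is within $\varepsilon/(2\Lambda)$ of the instance at the center of its cube.

By Eq. (5) and a union bound, with probability at least $0.99$ no central instance lies in $\Pi\setminus\Pi_\Omega$. With probability at least $0.99$, statements i) and iii) of Theorem 4.2 hold. On the intersection of these events, iii) gives the claim. ∎

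### A.2 Estimates for the ellipsoids

From now on, $\eta$ denotes $\|\pi-\pi'\|$. The difference of two KKT vectors has last coordinate zero, which we drop when applying $L$.

**Lemma A.4.** *Let $(\pi,v),(\pi',v')\in\mathcal G$, and let $L$ be the Jacobian at $(\pi,v)$. Then*

$$\lambda^\top s'+\lambda'^\top s\le3R^2\eta,\qquad\|L(v-v')\|\le5R^2\eta.$$

*Proof.* Let $w=v-v'$ and $(u_1,u_2)=B(\pi)w=(B(\pi')-B(\pi))v'$. This vector has norm at most $\sqrt2R\eta$. By complementarity,

$$w_x^\top u_1-w_\lambda^\top u_2=w_x^\top Qw_x-w_\lambda^\top w_s\ge\lambda^\top s'+\lambda'^\top s.$$

The left side is at most $2R\cdot\sqrt2R\eta$, which gives the first bound. The blocks of $Lw$ are $u_1$, $u_2$, and $-(\lambda_is_i'+s_i\lambda_i')_i$. The last block has $\ell_1$ norm at most $3R^2\eta$, which gives the second bound. ∎

Since $\lambda_is_i=0$, every $w$ with $w_t=0$ satisfies

$$\|Lw\|^2=\|B(\pi)w\|^2+\sum_i\bigl(\lambda_i^2w_{s,i}^2+s_i^2w_{\lambda,i}^2\bigr). \tag{6}$$

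**Lemma A.5.** *The following statements hold for every $\pi\in\mathcal X$.*

*a) $CI\preceq E_0\preceq2CI$, and $E_{j-1}^2\preceq E_j^2\preceq\beta^2E_{j-1}^2$. In particular, $\|T_j\|\le1$.*

*b) $D_j$ is locally Lipschitz. Along any line traversed at unit speed, $\|D_j^{-1}\dot D_j\|_F\le6\sqrt n/\rho_j$ almost everywhere.*

*c) If $(\pi',v')\in\mathcal G$, then $\|D_j(\pi)^{-1}v'\|\le(1+3\eta/\rho_j)Y$.*

*If $\pi\in\Pi_0$ and $(\pi,v)\in\mathcal G$, then the following statements also hold.*

*d) $\|E_J(\pi)^{-1}(v-v')\|\le7R^2\eta$ for every $(\pi',v')\in\mathcal G$.*

*e) $\det E_J/\det E_0\le\beta^{18k+2}$.*

*Proof.* a) The first claim follows from $H_1\succeq I$. Each envelope is nondecreasing in $\rho$, and its ratio to $\rho$ is nonincreasing. Thus

$$H_{\rho_j}\preceq H_{\rho_{j-1}}\preceq\beta^2H_{\rho_j}.$$

Inverting and adding $C^2I$ gives the second claim. Finally, $T_jT_j^\top=\beta^{-2}E_{j-1}^{-1}E_j^2E_{j-1}^{-1}\preceq I$.

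b) Replacing $\pi$ by $\pi'$ changes each envelope by a factor of at most $1+\eta/\rho$. It changes $B(\pi)w$ by at most $\sqrt2\eta\|w\|\le\sqrt2(\eta/\rho)|w|_{\pi,\rho}$. Therefore

$$|w|_{\pi',\rho}\le(1+3\eta/\rho)\,|w|_{\pi,\rho}. \tag{7}$$

The same holds with $\pi$ and $\pi'$ exchanged. It follows that $E=E_j$ is locally Lipschitz, and that $E(\pi')^2\preceq(1+3\eta/\rho_j)^2E(\pi)^2$ for all $\pi,\pi'$.

Along a line, the symmetric matrix $V=E^{-1}(E\dot E+\dot EE)E^{-1}$ thus has norm at most $6/\rho_j$. In an eigenbasis of $E$, with eigenvalues $e_1,\dots,e_n$,

$$(E^{-1}\dot E)_{ab}=\frac{e_b}{e_a+e_b}\,V_{ab}.$$

Hence $\|D_j^{-1}\dot D_j\|_F=\|E^{-1}\dot E\|_F\le\|V\|_F\le6\sqrt n/\rho_j$.

c) By Lemma A.4, the envelopes at $\pi'$ satisfy $\bar\lambda_is_i'\le3R^2\rho$ and $\bar s_i\lambda_i'\le3R^2\rho$. For each $i$, one of these two products vanishes. Thus

$$|v'|_{\pi',\rho}^2\le(9MR^4+R^2)\rho^2\le Y^2\rho^2.$$

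Now use Eq. (7) and the inequality $\|E_j^{-1}w\|\le|w|_{\pi,\rho_j}$, which follows from $E_j^2\succeq H_{\rho_j}^{-1}$.

d) Put $\kappa=\beta^{6k+1}$, so that $\kappa^2\rho_J=1$. We have $\|L^{-1}\|\le C\Delta(\pi)\le C\beta^{6k}$. By Lemma A.4,

$$\|v''-v\|\le\kappa\|\pi''-\pi\|\qquad\text{for all }(\pi'',v'')\in\mathcal G.$$

The envelopes at $(\pi,\rho_J)$ therefore satisfy $\bar\lambda_i\le\lambda_i+\kappa\rho_J$ and $\bar s_i\le s_i+\kappa\rho_J$. For $w=v-v'$, Eqs. (4) and (6) and the triangle inequality give

$$|w|_{\pi,\rho_J}\le\|Lw\|+(\kappa+1)\rho_J\|w\|\le5R^2\eta+2\kappa^2\rho_J\eta\le7R^2\eta.$$

e) We have $\bar\lambda\ge\lambda$ and $\bar s\ge s$. By Eq. (6), the leading principal submatrix of $H_{\rho_J}$ of order $n-1$ dominates $L^\top L$. By Cauchy interlacing, the $n-1$ largest eigenvalues of $H_{\rho_J}$ are at least the corresponding eigenvalues of $L^\top L$. The remaining eigenvalue is at least $\rho_J^2$. Hence

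$$\frac{\det E_J}{\det E_0}\le\det\bigl(I+C^{-2}H_{\rho_J}^{-1}\bigr)^{1/2}\le\bigl(1+C^{-2}\rho_J^{-2}\bigr)^{1/2}\Delta(\pi)\le\frac{\Delta(\pi)}{\rho_J}\le\beta^{18k+2}.\qquad∎$$

### A.3 Estimate of the Lipschitz constant

*Proof of Lemma A.1.* We have $\|X_j\|\le\theta_j\rho_j\le\Theta\rho_j$ for every $j$, including $j=0$.

*The blocks $Z_j$.* The map $\mathrm{clip}_t$ is the Frobenius projection onto the convex set $\{X:\|X\|\le t\}$. Thus both $\mathrm{clip}_t$ and $\mathrm{id}-\mathrm{clip}_t$ are $1$-Lipschitz.

Along a line, $\dot T_j=T_jD_j^{-1}\dot D_j-D_{j-1}^{-1}\dot D_{j-1}T_j$. Lemma A.5 a) and b) give $\|\dot T_j\|_F\le12\sqrt n/\rho_j$. Since $\|T_j\|\le1$,

$$\max\{\mathrm{Lip}(X_j),\mathrm{Lip}(Z_j)\}\le\mathrm{Lip}(X_{j-1})+\Theta\rho_{j-1}\frac{12\sqrt n}{\rho_j}=\mathrm{Lip}(X_{j-1})+24\sqrt n\,C\beta^2.$$

Also, $\mathrm{Lip}(X_0)\le12\sqrt n\,C$. All $X_j$ and $Z_j$ are therefore $\ell$-Lipschitz.

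*The last column.* For $\pi\in\Pi_0$ and $(\pi',v')\in\mathcal G$, Lemma A.5 d) gives

$$\|X_J(\pi)D_J(\pi)^{-1}(v-v')\|\le7R^2\Theta\eta. \tag{8}$$

Suppose that $\pi'$ also lies in $\Pi_0$. By Lemma A.5 c), $\|r_0\|\le Y\Theta\rho_J$ on $\Pi_0$. If $\eta\ge\rho_J$, it follows that $\|r_0(\pi)-r_0(\pi')\|\le2Y\Theta\eta$.

If $\eta<\rho_J$, hold $v'$ fixed and differentiate $X_JD_J^{-1}v'$ along the segment from $\pi$ to $\pi'$. By Lemma A.5 b) and c), the derivative satisfies

$$\bigl\|(\dot X_J-X_JD_J^{-1}\dot D_J)D_J^{-1}v'\bigr\|\le(\ell+6\sqrt n\,\Theta)\,4Y.$$

Add Eq. (8), and use $\ell\ge180\sqrt n\,\Theta$ and $Y\ge6R^2$. In both cases we obtain $\|r_0(\pi)-r_0(\pi')\|\le5Y\ell\eta$.

Step 3 of Algorithm 1 is the coordinatewise McShane extension [20]. It agrees with $r_0$ on $\Pi_0$, and each of its coordinates is $5Y\ell$-Lipschitz on $\mathcal X$. This proves the Lipschitz bound for $W$.

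*The representation.* Step 2 gives $X_{j-1}D_{j-1}^{-1}=Z_jD_j^{-1}+X_jD_j^{-1}$, and $X_0D_0^{-1}=I$. With all matrices evaluated at $\pi$, we obtain

$$v'=\sum_{i=1}^jZ_iD_i^{-1}v'+X_jD_j^{-1}v'\qquad(0\le j\le J).$$

If $\eta\le\rho_j$, then $\|D_i^{-1}v'\|\le4Y$ for all $i\le j$. We distinguish three cases.

- If $\eta\le\rho_J$, take $z=(D_1^{-1}v',\dots,D_J^{-1}v',1)$. Then $v'-Wz=X_JD_J^{-1}(v'-v)$, and Eq. (8) applies.
- If $\rho_{j+1}<\eta\le\rho_j$ with $0\le j<J$, take $z=(D_1^{-1}v',\dots,D_j^{-1}v',0,\dots,0)$. The error is at most $4Y\Theta\rho_j\le4Y\Theta\beta\eta$.
- If $\eta>1$, take $z=0$. The error is at most $R\eta$.

In each case, $\|z\|\le4Y\sqrt{J+1}$ and the error is at most $Y\ell\eta$. ∎

### A.4 Estimate of the rank

*Proof of Lemma A.2.* Put $\gamma=\beta^{1/h}$. For $1\le j\le J$, let $2^a$ be the largest power of two dividing $j$, and let $i=j-2^a$. Then $\nu(j)=\nu(i)+1$, so $\theta_j=\gamma\theta_i$.

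Clipping a matrix amounts to multiplying it on the left by a matrix of norm at most one. Hence, for some $V$ with $\|V\|\le1$,

$$X_{j-1}T_j=VX_iD_i^{-1}D_j=(\rho_j/\rho_i)\,VX_i\,E_i^{-1}E_j.$$

Each singular value of this matrix is at most $\theta_i\rho_j$ times the corresponding singular value of $E_i^{-1}E_j$.

The rank of $Z_j$ is the number of singular values of $X_{j-1}T_j$ above $\theta_j\rho_j$. It is therefore at most the number of singular values of $E_i^{-1}E_j$ above $\gamma$. All singular values of $E_i^{-1}E_j$ are at least one, by Lemma A.5 a). Thus

$$\operatorname{rank}Z_j\le\log_\gamma\det E_j-\log_\gamma\det E_i.$$

For a fixed $a$, the intervals $(i,j]$ are disjoint. There are $h$ possible values of $a$, and $\det E_j$ is nondecreasing in $j$. Lemma A.5 e) now gives

$$\sum_{j=1}^J\operatorname{rank}Z_j\le h\log_\gamma\frac{\det E_J}{\det E_0}\le h^2(18k+2)\le20kh^2.$$

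The column $r$ adds at most one to the rank. ∎

### A.5 Estimate of the condition measure

*Proof of Lemma A.3.* Condition on $(Q,A)$. We may assume that $0\preceq Q\preceq I$ and $\|A\|\le1$, since otherwise $\pi\notin\Pi$.

*Parametrization.* Let $\mathcal O=\mathbb R^N\times(0,\infty)^M$. Given $S\subseteq\{1,\dots,M\}$ and $\zeta=(x,\xi)\in\mathcal O$, put $(\lambda_i,s_i)=(\xi_i,0)$ for $i\in S$, and $(\lambda_i,s_i)=(0,\xi_i)$ otherwise. For $t\ge0$, define

$$\Phi_{S,t}(\zeta)=\bigl(-(Q+tI)x-A^\top\lambda,\ \ Ax+s-t\lambda\bigr),\qquad F_S=\begin{pmatrix}Q&A_S^\top\\-A_S&0\end{pmatrix}.$$

The map $\Phi_{S,t}$ is linear, and $|\det\Phi_{S,t}|=|\det(F_S+tI)|$. The equation $(c,b)=\Phi_{S,0}(\zeta)$ says that $(x,\lambda,s,1)$ is a KKT vector.

The images of the singular maps $\Phi_{S,0}$ are null sets, and so are the images of the boundary of $\mathcal O$. Almost surely, then, every KKT vector comes from some $\zeta\in\mathcal O$ and some $S$ with $F_S$ invertible.

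The sets $\Phi_{S,\tau}(\mathcal O)$ are pairwise disjoint. Indeed, if $\Phi_{S,\tau}(\zeta)=\Phi_{S',\tau}(\zeta')$, the computation in Lemma A.4 gives

$$(x-x')^\top(Q+\tau I)(x-x')+\tau\|\lambda-\lambda'\|^2+\lambda^\top s'+\lambda'^\top s=0.$$

This forces $\lambda=\lambda'$, and hence $S=S'$. Consequently,

$$\sum_S|\det(F_S+\tau I)|\int_{\mathcal O}p(\Phi_{S,\tau}(\zeta))\,d\zeta\le1. \tag{9}$$

*A pointwise bound.* Let $\Gamma(X)=\prod_i(1+\mathrm{sv}_i(X)^2)^{1/2}$. Multiplying $X$ on either side by a contraction does not increase $\Gamma(X)$. Moreover, $\Gamma(X)^2$ is the sum of the squares of all minors of $X$, including the empty minor. The Cauchy–Binet formula and the Cauchy–Schwarz inequality therefore give $\Gamma(XX')\le\Gamma(X)\Gamma(X')$.

The Jacobian factors as

$$L=\operatorname{diag}(I,\xi)\;U_1\operatorname{diag}(F_S,I)\,U_2.$$

Up to permutations and signs, $U_2$ adds $A_{S^c}w_x$ to $w_{s,S^c}$. Likewise, $U_1$ adds $A_{S^c}^\top w_{\lambda,S^c}$ and $w_{s,S}$ to the two output blocks of $F_S$. Both operations have the form $I+V$ with $V^2=0$ and $\|V\|\le1$. Thus $\|U_1^{-1}\|\le2$ and $\|U_2^{-1}\|\le2$. Since $\Delta=\Gamma(\tau^2L^{-1}/4)$,

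$$\Delta\le(1+\tau^2)^n\,\Gamma(\tau F_S^{-1})\,\psi(\xi)^2,\qquad\text{where}\quad\psi(\xi)=\prod_{i=1}^M(1+\tau^2/\xi_i^2)^{1/4}. \tag{10}$$

Because $F_S+F_S^\top\succeq0$, we also have

$$|\det F_S|\,\Gamma(\tau F_S^{-1})=\det(F_S^\top F_S+\tau^2I)^{1/2}\le|\det(F_S+\tau I)|. \tag{11}$$

*Integration.* If $\|\zeta\|\le R$, then $\|\Phi_{S,\tau}(\zeta)-\Phi_{S,0}(\zeta)\|\le\tau R$. Hence $p(\Phi_{S,0}(\zeta))\le e^{\tau R/\sigma}p(\Phi_{S,\tau}(\zeta))$. Change variables through each invertible $\Phi_{S,0}$, and use Eqs. (10) and (11) together with $\Gamma^{1/2}\le\Gamma$. This gives

$$\mathbb E[\mathbf 1_{\pi\in\Pi}\Delta^{1/2}]\le(1+\tau^2)^{n/2}e^{\tau R/\sigma}\sum_S|\det(F_S+\tau I)|\int_{\mathcal O}\psi(\xi)\,p(\Phi_{S,\tau}(\zeta))\,d\zeta. \tag{12}$$

It remains to remove $\psi$. As a function of a single $\xi_i$, the factor $g=p\circ\Phi_{S,\tau}$ has a $2/\sigma$-Lipschitz logarithm. Hence $\int_t^\infty g\ge\sigma g(t)/2$ for all $t>0$, so $\sup g\le(2/\sigma)\int_0^\infty g$. Furthermore,

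$$\int_0^\infty\bigl((1+\tau^2/t^2)^{1/4}-1\bigr)\,dt\le\tau\Bigl(\int_0^1u^{-1/2}\,du+\int_1^\infty\frac{du}{4u^2}\Bigr)\le3\tau.$$

Removing one factor of $\psi$ from the integral thus costs at most a factor $1+6\tau/\sigma$. Remove all $M$ factors in turn and apply Eq. (9). The right side of Eq. (12) is at most

$$\exp\Bigl(\frac{n\tau^2}2+\frac{\tau R}\sigma+\frac{6M\tau}\sigma\Bigr)\le\exp\Bigl(\frac1{72n}+\frac1{6n}+\frac12\Bigr)<2,$$

since $n\ge4$. ∎

## Appendix B Proof of Theorem 4.4

Let $Q=0$ and $A=\frac12[I_N;-I_N]$, so that the constraints are $-2b_{N+i}\le x_i\le2b_i$. Let the entries of $c$ and of $b-\mathbf 1$ be independent with density $3Ne^{-6N|t|}$. The joint log-density has Lipschitz constant $6N\sqrt{3N}\le1/\sigma$.

With probability at least $1-3Ne^{-3N}\ge0.98$, all $3N$ noise entries lie in $[-\frac12,\frac12]$. On this event the solution is almost surely unique. It has $x_i=2b_i\in[1,3]$ if $c_i<0$, and $x_i=-2b_{N+i}\in[-3,-1]$ if $c_i>0$. Each variable has one nonzero multiplier, equal to $2|c_i|$, and one nonzero slack, which is at most $3$. Thus $\pi\in\Pi$.

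Put $a=1/(2N\Lambda)$. Each of the events $0<c_i\le a$ and $-a\le c_i<0$ has probability $(1-e^{-3/\Lambda})/2\ge1/(4\Lambda)$. Moving an instance by at most $Na$ changes the value of a $\Lambda$-Lipschitz map by at most $1/2$.

For i) and ii), condition on all noise entries other than $c_1,\dots,c_q$. With probability at least $1/2$, they are nonzero and lie in $[-\frac12,\frac12]$. Let $\pi_0$ be the instance with $c_1=\dots=c_q=0$. The $2^q$ sign patterns of these entries give $2^q$ optimal solutions.

i) The first $K+1$ rows of $f(\pi_0)$ are linearly dependent. Hence some unit vector $u$, supported on the first $K+1$ coordinates, is orthogonal to the range of $f(\pi_0)$. Choose the signs of $x_1,\dots,x_K$ so that no two of the products $u_ix_i$ have opposite signs. Then $|u^\top x|\ge\|u\|_1\ge1$, so $x$ is at distance at least one from the range of $f(\pi_0)$.

With conditional probability at least $(4\Lambda)^{-K}$, the entries $c_1,\dots,c_K$ have the corresponding signs and are at most $a$ in absolute value. Then $\|\pi-\pi_0\|\le Na$, and so $e(f,\pi)\ge1/2$.

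ii) The $2^q>K$ solutions are at mutual distance at least two. One of them is therefore at distance at least one from all of $g_1(\pi_0),\dots,g_K(\pi_0)$. The argument concludes as in i).

iii) Consider the event

$$0<c_1\le a,\qquad-a\le c_2<0,\qquad|b_1-b_2|\le a,\qquad|b_{N+1}-b_{N+2}|\le a,$$

with all noise entries in $[-\frac12,\frac12]$.

A noise entry lies in $[-\frac1{2N},\frac1{2N}]$ with probability at least $0.95$. Divide this interval into at most $3\Lambda$ intervals of length at most $a$. By the Cauchy–Schwarz inequality, two independent entries fall in the same one with probability at least $0.95^2/(3\Lambda)\ge1/(4\Lambda)$. The event thus has probability at least $\frac12(4\Lambda)^{-4}$.

On this event, form $\pi_0$ by setting $c_1=c_2=0$ and replacing $b_2,b_{N+2}$ by $b_1,b_{N+1}$. Then $\|\pi-\pi_0\|\le2a\le Na$. Exchanging the first two variables, together with their constraints, leaves $\pi_0$ unchanged. By equivariance, the first two rows of $f(\pi_0)$ coincide.

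The solution of $\pi$ has $x_1\le-1$ and $x_2\ge1$. It is therefore at distance at least $\sqrt2$ from the range of $f(\pi_0)$. Hence $e(f,\pi)\ge1/2$. ∎

## Appendix C Additional discussion

**Gaussian noise.** Let $m=N+M$. Suppose that $\sigma_0g$ is added to the pair $(c,b)$ of an arbitrary random instance, where $g\in\mathbb R^m$ is an independent standard Gaussian vector with density $\varphi$. We use a truncation in the style of [16].

Put $t=2\sqrt m+\sqrt{2\log(1/\delta)}$, so that $\Pr[\|g\|>t]\le\delta$. Define $\tilde\varphi(g)=\varphi(g)$ for $\|g\|\le t$, and $\tilde\varphi(g)=\varphi(0)e^{t^2/2-t\|g\|}$ otherwise. Then $\log\tilde\varphi$ is $t$-Lipschitz. The mass of $\tilde\varphi$ outside the ball is at most

$$2^{-m}\int e^{-t\|g\|_1/(2\sqrt m)}\,dg=(2\sqrt m/t)^m\le1.$$

The Gaussian probability of any event is thus at most $\delta$ plus twice its probability under the normalized density $\tilde\varphi$. Theorem 4.2 therefore holds for Gaussian noise with $\sigma=\min\{1,\sigma_0/t\}$, and with $3\delta$ in place of $\delta$ in ii).

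**Some noise is necessary.** Take $Q=0$, the feasible region $[-1,1]^N$, and $c$ uniform on $\{-a,a\}^N$. The solution is uniform on $\{-1,1\}^N$. Let $\pi_0$ be the instance with $c=0$.

If $K\le N/2$, the projection of the solution onto the range of $f(\pi_0)$ has expected squared norm at most $N/2$. By Markov's inequality, the solution is at distance at least $\sqrt N/2$ from that range with probability at least $1/3$. For $a\le1/(4\Lambda)$, every $\Lambda$-Lipschitz generator then has error at least $\sqrt N/4$ with probability at least $1/3$.
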